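# Exact Stability Limits for Recurrent Equilibrium Network Controllers with Truncated Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability guarantee of Junnarkar et al. for recurrent equilibrium network controllers presumes that the implicit layer is solved exactly. For slope-restricted activations, we determine how much of the guarantee survives when the layer is evaluated by $N$ fixed-point iterations per time step. If the iteration starts from zero, a certified rate $\rho$ becomes at worst $\rho G_N$, where $G_N\sim\frac1\pi\ln N$ is Landau's constant. If it is warm started, and the plant is linear or has slope-restricted nonlinearities, stability is guaranteed when $\rho(2+L_N)\le1$, where $L_N\sim\frac2\pi\ln N$ is a Lebesgue constant. Neither constant can be improved, even for a scalar linear plant and tanh activations. Finally, a weighted average of the iterates preserves the certificate for every $N$. Its worst-case error in the next state, relative to the size of the equilibrium, is the smallest that a deterministic black-box solver can achieve.

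## I. Introduction

Implicit neural networks define the output of a layer as the solution of a fixed-point equation [2]. The recurrent equilibrium network (REN) places such a layer inside a dynamical system [3]. Junnarkar, Yin, Gu, Arcak and Seiler [1] use RENs as output-feedback controllers, and enforce a matrix inequality that certifies exponential stability throughout training. Reference [4] extends the method to dissipativity, and [5] gives certificates for static implicit controllers.

The theorems of [1] concern the exact equilibrium, while the controller is evaluated by iteration. The matrix inequality makes the fixed-point map a contraction, but allows its contraction factor to be arbitrarily close to one. Results on time-distributed optimization [6], [7] give stability once the solver is fast enough relative to the loop. An argument of that kind cannot cover the whole certified set with one iteration budget.

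We ask how far the guarantee of [1] extends to a controller that performs only $N$ iterations per time step.

#### 1) Contributions

Define
$$
G_N=\sum_{j=0}^N\binom{2j}{j}^2 16^{-j},\qquad L_N=\frac1N\sum_{l=0}^{N-1}\csc\frac{(2l+1)\pi}{2N}.
$$
For slope-restricted activations we prove the following.

- **Cold start.** For plants with sector-bounded nonlinearities, all loops certified at rate $\rho$ remain stable under $N$ iterations from zero if and only if $\rho G_N\le1$ (Theorems 1 and 4).
- **Warm start.** For plants with slope-restricted nonlinearities, including linear plants, the corresponding condition is $\rho(2+L_N)\le1$ (Theorems 2 and 5).
- **Optimal repair.** A weighted average of the cold-started iterates satisfies the inequality of [1] with the same rate and Lyapunov function. Its error bound matches a lower bound for all deterministic black-box solvers, including the constant (Theorems 3 and 6).
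- **Other linear schemes.** A solver whose coefficients are fixed in advance, and which keeps every certified loop stable, has relative error at least $1-\cos\frac{\pi}{N+2}$ even on an explicit layer. This bound is attained (Theorem 7).

The largest safe rates, rounded, are as follows.

| $N$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Cold start, $1/G_N$ | 0.800 | 0.719 | 0.549 | 0.395 | 0.306 |
| Warm start, $1/(2+L_N)$ | 0.333 | 0.293 | 0.226 | 0.170 | 0.136 |

Below these rates, stability does not depend on the iteration having converged. Each fixed loop is stable for large $N$, but the worst case over the certified set deteriorates as $N$ grows. For every $N$, two neurons suffice for cold-start instability at any $\rho>0.8$. This range contains the rates $0.9$ and $0.999$ used in [1], although we make no claim about the particular controllers trained there.

The constants are classical. They arise in extremal problems for analytic functions and polynomials due to Landau [8], Gronwall [9] and Fejér [10], which describe the case of a linear activation. What is new, to our knowledge, is that they remain exact for nonlinear loops of every dimension. The main step reads Landau's square-root factorization as a finite-horizon multiplier of Zames–Falb type [11], [12].

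The averaging argument is a nonlinear, weighted version of the unrolling used for quantum algorithms in [13], and similar weights occur in Babenko's approximation theorem [14]. In contrast to the exact complexity results of [15], we measure the error passed to the feedback loop and not the fixed-point residual.

#### 2) Notation

For $P\succ0$ we write $\|x\|_P^2=x^\top Px$. Plant time is written $x(k)$ and solver time $z_t$. Sequences vanish at negative indices, and $*$ denotes convolution. A map is nonexpansive if it is 1-Lipschitz.

## II. Cold-Started Iteration

### A. Problem Formulation

After the loop transformation of [1], the plant and controller form the system
$$
\begin{aligned}
\zeta(k+1)&=A\chi(k)+Bz(k), & \chi(k)&=(\zeta(k),q(k)),\\
q(k)&=\tilde\Delta(p(k)), & p(k)&=E\chi(k),\\
z(k)&=\tilde\phi\big(C\chi(k)+Dz(k)\big).
\end{aligned}\tag{1}
$$
Here $\zeta$ stacks the plant and controller states, and $D$ is the matrix $\tilde D_{K3}$ of [1]. The vector $C\chi$ depends only on the controller state and the measurement. The signal $p$ does not depend on $z$, because the plant has no feedthrough from $u$ to $p$. For a linear plant, $p$ and $q$ are absent.

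**Assumption 1.** The plant is well-posed, and $|q_i|\le|p_i|$ for all $i$.

**Assumption 2.** The map $\tilde\phi$ acts element-wise, and each component $\tilde\varphi_i$ is nonexpansive with $\tilde\varphi_i(0)=0$.

Assumption 2 is the slope restriction of [1, Lemma 3], without differentiability. The activation tanh gives $\tilde\varphi_i(v)=2\tanh v-v$, and ReLU gives $\tilde\varphi_i(v)=|v|$. Both assumptions hold throughout the paper.

**Definition 1.** The loop is *certified at rate* $\rho\in(0,1)$ *with margin* $\kappa\in(0,1]$ if there are $P\succ0$ and diagonal $\Lambda_\Delta,\Lambda\succ0$ such that, for all $(\chi,z)\ne0$,
$$
\|A\chi+Bz\|_P^2+\|E\chi\|_{\Lambda_\Delta}^2+\kappa^{-2}\|C\chi+Dz\|_\Lambda^2<\rho^2\|\zeta\|_P^2+\|q\|_{\Lambda_\Delta}^2+\|z\|_\Lambda^2. \tag{2}
$$

For $\kappa=1$ this is the stability condition of [1], and we then omit the margin. Since (2) is strict, $\rho$ and $\kappa$ can always be decreased slightly.

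From now on, states carry the $P$-norm, neuron signals the $\Lambda$-norm, and $p,q$ the $\Lambda_\Delta$-norm. We drop the subscripts and put
$$
\|\chi\|^2:=\rho^2\|\zeta\|^2+\|q\|^2-\|E\chi\|^2 .
$$
Taking $z=0$ in (2) shows that this form is positive definite. Along trajectories, Assumption 1 gives $\|\chi(k)\|\le\rho\|\zeta(k)\|$. Condition (2) yields
$$
\|A\chi+Bz\|^2+\kappa^{-2}\|C\chi+Dz\|^2\le\|\chi\|^2+\|z\|^2. \tag{3}
$$
In particular, $\|A\|,\|B\|\le1$ and $\|C\|,\|D\|\le\kappa$. Since we may take $\kappa<1$, the map $F(z)=\tilde\phi(C\chi(k)+Dz)$ has a unique fixed point $z^\star$.

A *solver* replaces $z(k)=z^\star$ in the first line of (1) by an approximation $\hat z$. The cold-started iteration is
$$
z_0=0,\qquad z_{j+1}=F(z_j),\qquad \hat z=z_N. \tag{4}
$$

**Problem 1.** Given $N\ge1$, find the rates $\rho$ at which every certified loop remains stable under (4).

### B. Quadratic Constraints Along the Iteration

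Fix $r\in(0,1]$ and write $(1-r\lambda)^{1/2}=\sum_j\beta_j\lambda^j$. The binomial series gives
$$
\beta_0=1,\qquad -\beta_1\ge-\beta_2\ge\dots\ge0,\qquad \sum_{j\ge1}|\beta_j|\le1 .
$$
For a sequence $s$ in an inner product space, define
$$
[s]_T^2=\sum_{t=0}^T\|(\beta*s)_t\|^2 .
$$
For $r=1$, this is the energy of the half-order difference of $s$ up to time $T$.

**Lemma 1.** *Let $\Phi$ be a nonexpansive map between inner product spaces with $\Phi(0)=0$. Then $[\Phi(s)]_T\le[s]_T$ for all $s$ and $T$, where $\Phi$ is applied termwise.*

*Proof.* We have $[s]_T^2=\sum_{i,j=0}^TQ_{ij}\langle s_i,s_j\rangle$, where $Q_{ij}=\sum_{t=\max(i,j)}^T\beta_{t-i}\beta_{t-j}$. If $m=|i-j|\ge1$, then
$$
Q_{ij}\le-|\beta_m|+\sum_{l\ge1}|\beta_l||\beta_{l+m}|\le0 .
$$
The partial sums $\bar\beta_t=\beta_0+\dots+\beta_t$ are nonnegative and nonincreasing. Hence the $i$-th row sum of $Q$ satisfies
$$
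g_i=\sum_{t=i}^T\beta_{t-i}\bar\beta_t\ge\bar\beta_i\Big(1-\sum_{l\ge1}|\beta_l|\Big)\ge0 .
$$
Therefore
$$
[s]_T^2=\sum_ig_i\|s_i\|^2+\sum_{i<j}|Q_{ij}|\,\|s_i-s_j\|^2,
$$
and applying $\Phi$ increases none of these terms. ∎

We apply this constraint to the solver, viewed as a dynamical system.

**Lemma 2.** *Suppose that (3) holds. For any sequence $\chi_t$, let $z_0=0$ and*
$$
z_{t+1}=\tilde\phi(C\chi_t+Dz_t),\qquad o_t=A\chi_t+Bz_t. \tag{5}
$$
*Then $[o]_T\le[\chi]_T$ for all $T$.*

*Proof.* By (3) and Assumption 2, the map $(\chi_t,z_t)\mapsto(o_t,z_{t+1})$ is nonexpansive and sends zero to zero. With $z_t^+=z_{t+1}$, Lemma 1 gives
$$
[o]_T^2+[z^+]_T^2\le[\chi]_T^2+[z]_T^2 .
$$
Since $z_0=0$, the sequence $z$ is $z^+$ delayed by one step. Thus $[z]_T=[z^+]_{T-1}\le[z^+]_T$. ∎

### C. Stability Condition

**Theorem 1.** *Consider a loop certified at rate $\rho$ and evaluated by (4).*

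*(a) Every trajectory satisfies $\|\zeta(k+1)\|\le\rho G_N\|\zeta(k)\|$. If $\rho G_N\le1$, the origin is globally exponentially stable.*

*(b) If the certificate has a margin with $\kappa+2\kappa^{N+1}\le1$, then $\|\zeta(k+1)\|\le\rho\|\zeta(k)\|$.*

*Proof.* (a) Take $r=1$ and the constant input $\chi_t=\chi(k)$ in Lemma 2, so that $\zeta(k+1)=o_N$. Let $\alpha_j=\binom{2j}{j}4^{-j}$ be the coefficients of $(1-\lambda)^{-1/2}$.

Convolving $\beta$ with the constant sequence $1$ gives $\alpha$, so $[\chi]_N^2=G_N\|\chi(k)\|^2$. Also $o=\alpha*(\beta*o)$. By the Cauchy–Schwarz inequality and Lemma 2,
$$
\|o_N\|\le G_N^{1/2}[o]_N\le G_N\|\chi(k)\|\le\rho G_N\|\zeta(k)\| .
$$
If $\rho G_N=1$, decrease $\rho$ slightly to obtain exponential decay.

(b) Since $\|z_j-z^\star\|\le\kappa^j\|z^\star\|$, we have
$$
\kappa\|z_N\|\le(\kappa+\kappa^{N+1})\|z^\star\|\le(1-\kappa^{N+1})\|z^\star\|\le\|z_{N+1}\|\le\|C\chi(k)+Dz_N\| .
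$$
Now apply (3) with $z=z_N$. ∎

Because $G_N$ increases with $N$, part (a) also covers any stopping rule that uses at most $N$ iterations. The linear counterpart of (b) is due to Schur and Szegő [16].

## III. Warm-Started Iteration

### A. Problem Formulation

A warm-started solver begins from its previous answer. It therefore runs (5) without interruption, from an arbitrary $z_0$, with
$$
\chi_t=\chi(\lfloor t/N\rfloor),\qquad \hat z(k)=z_{(k+1)N}. \tag{6}
$$
The closed-loop state is now $\omega(k)=(\zeta(k),z_{kN})$. In this section only, we strengthen the assumption on the plant.

**Assumption 3.** The map $\tilde\Delta$ is time-invariant and element-wise, and its components are nonexpansive and vanish at zero.

This assumption holds for linear plants and for both examples of [1].

### B. Stability Condition

Let $(\mathcal Hs)_t=s_{N\lfloor t/N\rfloor}$ be the sample-and-hold operator, and let
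$$
h(\lambda)=\frac{1+\lambda+\dots+\lambda^{N-1}}{N}.
$$
We use Gronwall's evaluation of the Lebesgue constant for interpolation at roots of unity [9]. If $\lambda_0,\dots,\lambda_{N-1}$ are the $N$-th roots of a number $\mu$ with $|\mu|=1$, then
$$
\sum_l|h(\lambda_l)|\le L_N,\quad\text{with equality for }\mu=-1. \tag{7}
$$

**Lemma 3.** *For every $\varepsilon>0$ there is $r<1$ such that $[\mathcal Hs]_T\le(L_N+\varepsilon)[s]_T$ for all $s$ and $T$.*

*Proof.* Let $\mathcal B$ denote convolution with $\beta$. For $r<1$, the operator $\mathcal B\mathcal H\mathcal B^{-1}$ is causal and bounded on $\ell_2$, so it suffices to bound its norm.

On generating functions, $\mathcal H$ sends $Y(\lambda)$ to $h(\lambda)\sum_{\nu^N=\lambda^N}Y(\nu)$. On each set of points $\lambda_l=\lambda e^{2\pi il/N}$ with $|\lambda|=1$, the operator $\mathcal B\mathcal H\mathcal B^{-1}$ therefore acts as the rank-one matrix with entries
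$$
(1-r\lambda_l)^{1/2}\,h(\lambda_l)\,(1-r\lambda_m)^{-1/2}.
$$
By Parseval's identity, the squared operator norm is at most the maximum over $\lambda$ of
$$
\sum_{l,m}|h(\lambda_l)|^2\,\frac{|1-r\lambda_l|}{|1-r\lambda_m|}. \tag{8}
$$

The product $|h(\lambda_l)||1-\lambda_l|$ does not depend on $l$. Hence at $r=1$ the $(l,m)$ term equals $|h(\lambda_l)||h(\lambda_m)|$, provided $\lambda_m\ne1$.

The terms with $l=m$ do not depend on $r$. A term with $l\ne m$ can be singular only at $r=\lambda_m=1$. Near that point $|h(\lambda_l)|=O(|1-\lambda_m|)$, while $|1-r\lambda_m|\ge\sqrt r\,|1-\lambda_m|$, so the term tends to zero.

Thus (8) extends continuously to the compact set $\frac12\le r\le1$, $|\lambda|=1$. As $r\to1$ it converges uniformly to $(\sum_l|h(\lambda_l)|)^2$, which is at most $L_N^2$ by (7). ∎

**Theorem 2.** *Consider a loop certified at rate $\rho$ that satisfies Assumption 3 and is evaluated by (6). If $\rho(2+L_N)\le1$, then $\omega=0$ is globally exponentially stable.*

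*Proof.* By strictness, we may assume that $\kappa<1$ and $\rho(2+L_N+\varepsilon)<1$ for some $\varepsilon>0$. Choose $r$ by Lemma 3. Regard $\zeta$, $p$ and $q$ as sequences in solver time, held constant as in (6). Lemma 1 applied to $\tilde\Delta$ gives
$$
[\chi]_T^2=\rho^2[\zeta]_T^2+[q]_T^2-[p]_T^2\le\rho^2[\zeta]_T^2 .
$$

For $k\ge1$,
$$
\zeta(k)=A\chi(k-1)+Bz_{kN}=o_{kN}-A\chi(k)+A\chi(k-1).
$$
Let $o'$ be the output of (5) for the same input sequence, but with $z_0$ replaced by zero. Then $\|o_t-o_t'\|\le\kappa^t\|z_0\|$. Hence, for all $t\ge0$,
$$
\zeta_t=(\mathcal Ho')_t-A\chi_t+A\chi_{t-N}+e_t,
$$
where $\|e\|_{\ell_2}\le c_1\|\omega(0)\|$ and $c_1$ does not depend on the trajectory. Lemmas 2 and 3, together with $\sum_{j\ge0}|\beta_j|\le2$, give
$$
[\zeta]_T\le(L_N+\varepsilon+2)\,\rho\,[\zeta]_T+2c_1\|\omega(0)\| .
$$
So $[\zeta]_T$ is bounded by a multiple of $\|\omega(0)\|$, uniformly in $T$.

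The operator $\mathcal B^{-1}$ is bounded, and $\|z_{t+1}\|\le\kappa(\|\chi_t\|+\|z_t\|)$. It follows that
$$
V(\omega(0)):=\sum_{k\ge0}\|\omega(k)\|^2\le c_2\|\omega(0)\|^2
$$
for a constant $c_2$. By time invariance,
$$
V(\omega(k+1))=V(\omega(k))-\|\omega(k)\|^2\le(1-1/c_2)\,V(\omega(k)).
$$
Since $V(\omega)\ge\|\omega\|^2$, exponential stability follows. ∎

## IV. Averaged Iteration

The loss in Theorem 1 can be removed without further evaluations of $F$. Given a margin $\kappa$, run the iteration in (4) and return
$$
\hat z=\sum_{j=0}^Nw_jz_j,\qquad w_j=\frac{\kappa^{-2j}}{S_N},\qquad S_N=\sum_{j=0}^N\kappa^{-2j}.
$$
The choice $\kappa=1$ is always valid and gives the arithmetic mean. Algorithm 1 computes $\hat z$ recursively.

> **Algorithm 1.** Certificate-preserving evaluation
>
> 1. $z\gets0$, $\ \hat z\gets0$, $\ t\gets1$
> 2. **for** $j=1,\dots,N$ **do**
> 3. $\quad z\gets F(z)$, $\ t\gets1+\kappa^2t$, $\ \hat z\gets\hat z+(z-\hat z)/t$
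> 4. **return** $\hat z$

**Theorem 3.** *Consider a loop certified at rate $\rho$ with margin $\kappa$. Algorithm 1 defines an explicit network with $N$ layers that satisfies the stability condition of [1] with the same $\rho$, $P$ and $\Lambda_\Delta$. In particular, $\|\zeta(k+1)\|\le\rho\|\zeta(k)\|$. The error in the next state satisfies*
$$
\|B(\hat z-z^\star)\|\le\frac{\|z^\star\|}{\sqrt{S_N}}. \tag{9}
$$

*Proof.* Treat $\chi,z_1,\dots,z_N$ as free variables, and put $z_0=0$ and $v_j=C\chi+Dz_j$. Multiply (3) at $(\chi,z_j)$ by $w_j$ and sum over $j=0,\dots,N$. By convexity and the identity $\kappa^{-2}w_{j-1}=w_j$,
$$
\|A\chi+B\hat z\|^2+\sum_{j=1}^Nw_j\big(\|v_{j-1}\|^2-\|z_j\|^2\big)\le\|\chi\|^2 .
$$
By (2), the inequality is strict unless all variables vanish. It is the condition of [1] for the layers $z_j=\tilde\phi(v_{j-1})$, with multiplier $\mathrm{diag}(w_1\Lambda,\dots,w_N\Lambda)$.

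Now let $z_j$ be the actual iterates and $e_j=z_j-z^\star$. Inequality (3) at $(0,e_j)$ gives
$$
\|Be_j\|^2+\kappa^{-2}\|e_{j+1}\|^2\le\|e_j\|^2 .
$$
The same weighted sum telescopes to $\sum_jw_j\|Be_j\|^2\le w_0\|z^\star\|^2$. Convexity then gives (9). ∎

Since $P$ does not depend on $N$, the number of iterations may change at every time step. For $\kappa<1$, inequality (3) gives $(\kappa^{-2}-1)\|z^\star\|^2\le\|\chi\|^2$. The error therefore decays geometrically:
$$
\|B(\hat z-z^\star)\|\le\frac{\rho\,\kappa^{N+1}}{\sqrt{1-\kappa^{2N+2}}}\,\|\zeta\| .
$$

## V. Examples

We now show that the preceding results are sharp. Every example uses the plant
$$
x(k+1)=2x(k)+u(k),\qquad y(k)=x(k),
$$
and a controller $u=(\rho a-2)y+\rho b^\top z$. The closed loop is
$$
x(k+1)=\rho\big(ax(k)+b^\top z(k)\big),\qquad z=\tilde\phi(cx+Dz). \tag{10}
$$
A decoupled controller state $\xi(k+1)=0$ may be added to match the order used in [1]. With $P=\rho^{-2}$ and $\Lambda=I$, the loop is certified at rate $\rho$ with margin $\kappa$ whenever the spectral norm satisfies
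$$
\left\|\begin{bmatrix}a&b^\top\\ c/\kappa&D/\kappa\end{bmatrix}\right\|<1. \tag{11}
$$

Call $f(\lambda)=\sum_jf_j\lambda^j$ *admissible* if it is a real rational function with $|f|<1$ on the closed unit disc.

**Lemma 4.** *For every admissible $f$ of degree $n$ and every $\rho\in(0,1)$, there is a loop (10) with $n$ neurons, certified at rate $\rho$, such that $a=f_0$ and $b^\top D^{j-1}c=f_j$ for $j\ge1$.*

*Proof.* Apply the strict bounded real lemma to a minimal realization of the transfer function $\nu\mapsto f(1/\nu)$. In coordinates where the storage matrix is the identity, its conclusion is (11) with $\kappa=1$. ∎

For tanh we have $\tilde\varphi_i'(0)=1$. We prove instability by exhibiting an eigenvalue of the linearized loop outside the closed unit disc.

### A. Destabilizing a Cold-Started Controller

**Theorem 4.** *Let $N\ge1$, let the activation be tanh, and evaluate the controller by (4).*

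*(a) For all $\rho,\gamma\in(0,1)$, there is a loop with at most $N$ neurons, certified at rate $\rho$, whose linearization is $x(k+1)=\gamma\rho G_Nx(k)$. Hence an unstable loop exists whenever $\rho G_N>1$.*

*(b) For every $\rho\in(4/5,1)$, there is an unstable loop certified at rate $\rho$ with at most two neurons.*

*(c) If $N$ is odd and $\kappa+2\kappa^{N+1}>1$, there is an unstable loop with one neuron, certified with margin $\kappa$ at some rate $\rho<1$.*

*Proof.* For the loop of Lemma 4, the linearization under (4) is multiplication by $\rho(f_0+\dots+f_N)$. This partial sum is the coefficient of $\lambda^N$ in $f/(1-\lambda)$.

(a) We use Landau's extremal function [8]. Put
$$
K(\lambda)=\sum_{j=0}^N\alpha_j\lambda^j,\qquad f(\lambda)=\frac{\lambda^NK(1/\lambda)}{K(\lambda)}.
$$
The $\alpha_j$ are positive and strictly decreasing. By the Eneström–Kakeya theorem, $K$ has no zero in the closed disc. Since $|f|=1$ on the unit circle, $\gamma f$ is admissible.

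The series $K^2$ and $1/(1-\lambda)$ agree through degree $N$. The partial sum of $f$ is therefore the coefficient of $\lambda^N$ in $fK^2=\lambda^NK(1/\lambda)K(\lambda)$, which is $G_N$.

(b) For $N=1$, use (a) and $G_1=5/4$. For $N\ge2$, put $d=N/(N+1)$, $\theta=3\pi/(2N+1)$ and
$$
R(\lambda)=1-2d\lambda\cos\theta+d^2\lambda^2,\qquad f(\lambda)=\frac{\lambda^2R(1/\lambda)}{R(\lambda)}.
$$
Again $\gamma f$ is admissible for every $\gamma\in(0,1)$. We have
$$
\frac{1-f}{1-\lambda}=\frac{(1-d^2)(1+\lambda)}{R},\qquad \frac1R=\sum_{j\ge0}\frac{\sin(j+1)\theta}{\sin\theta}\,d^j\lambda^j .
$$
Our choice of $\theta$ gives $\sin N\theta=\sin(N+1)\theta=-\cos(\theta/2)$. Using $(1+d)^2\ge4d$ and $d^N\ge1/e$, we obtain
$$
f_0+\dots+f_N=1+\frac{(1-d)(1+d)^2d^{N-1}}{2\sin(\theta/2)}\ge1+\frac{4(2N+1)}{3\pi e(N+1)}>\frac54 .
$$
Take $\gamma$ close to one.

(c) For $d\in(0,1)$, take $a=d$, $b=\sqrt{1-d^2}$, $c=\kappa b$ and $D=-\kappa d$. The matrix in (11) is orthogonal. For odd $N$,
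$$
a+\sum_{j=0}^{N-1}bD^jc=1+(1-d)\left[\kappa(1+d)\frac{1+(\kappa d)^N}{1+\kappa d}-1\right].
$$
As $d\to1$, the bracket tends to $(\kappa+2\kappa^{N+1}-1)/(1+\kappa)>0$. Fix $d$ so that it is positive. Then shrink $a,b,c,D$ slightly to satisfy (11), and take $\rho$ close to one. ∎

By Theorems 1(b) and 4(c), the budget from which onward all loops of margin $\kappa<1$ are stable is $\ln\frac{2}{1-\kappa}\big/\ln\frac1\kappa$, up to an additive constant.

### B. Destabilizing a Warm-Started Controller

**Theorem 5.** *Let $\rho\in(0,1)$ satisfy $\rho(2+L_N)>1$. There is a loop (10) with tanh activations, certified at rate $\rho$, that is unstable under (6).*

*Proof.* For the loop of Lemma 4, the linearized solver is
$$
\hat z(k)=D^N\hat z(k-1)+\sum_{j=0}^{N-1}D^jc\,x(k).
$$
Substitution shows that, for $0<|\mu|\le1$, the linearized loop has a solution proportional to $\mu^{-k}$ if $\rho J(\mu)=1$, where
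$$
J(\mu)=f_0\mu+\sum_{j\ge1}f_j\,\mu^{\lceil j/N\rceil}.
$$
Since $J(0)=0$, it suffices to achieve $\rho J(-1)>1$. The intermediate value theorem then gives a root $\mu\in(-1,0)$, and thus an eigenvalue $1/\mu<-1$.

Let $\lambda_l$ be the $N$-th roots of $-1$. The average of $\lambda_l^n$ over $l$ is $(-1)^{n/N}$ if $N$ divides $n$, and zero otherwise. Hence $\sum_lh(\lambda_l)\lambda_l^j=(-1)^{\lceil j/N\rceil}$, and
$$
J(-1)=-2f(0)+\sum_lh(\lambda_l)f(\lambda_l).
$$

Choose $\gamma<1$ with $\gamma\rho(2+L_N)>1$. For $\sigma\in(0,1)$, consider the interpolation conditions
$$
g(0)=-\gamma,\qquad g(\sigma\lambda_l)=\gamma\,\overline{h(\lambda_l)}\,/\,|h(\lambda_l)| .
$$
In their Pick matrix, the diagonal entry for the node $0$ is $1-\gamma^2>0$. As $\sigma\to1$, the other diagonal entries tend to infinity and the off-diagonal entries stay bounded. The matrix is therefore positive definite for some $\sigma<1$.

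Pick's theorem gives a rational interpolant $g$ with $|g|<1$ in the open disc. The data are closed under conjugation, so
$$
f(\lambda)=\tfrac12\Big(g(\sigma\lambda)+\overline{g(\sigma\bar\lambda)}\Big)
$$
is admissible and takes the prescribed values at $0$ and at the $\lambda_l$. By (7), $J(-1)=\gamma(2+L_N)$. ∎

### C. Lower Bounds for Other Solvers

We consider two kinds of solver with budget $N$. Neither is required to preserve stability.

- A *black-box solver* is a deterministic algorithm that learns about $B$, $C$, $D$ and $\tilde\phi$ only through $N$ evaluations of $F$, at points of its choice. Anderson's and Broyden's methods are examples.
- A *layered solver* runs $N$ rounds. In each round it applies any number of the $\tilde\varphi_i$ to linear functions of the state and of earlier activation outputs. Its answer is linear in these signals. The linear maps may depend arbitrarily on the loop matrices, but not on the activations.

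**Theorem 6.** *Fix $\rho,\gamma\in(0,1)$, $\kappa\in(0,1]$ and a solver of either kind. There is a loop with linear activations, certified at rate $\rho$ with margin $\kappa$, and a state at which*
$$
\|B(\hat z-z^\star)\|\ge\gamma\,\frac{\|z^\star\|}{\sqrt{S_N}}>0 .
$$

*Proof.* For $0<\tau<\kappa$ and orthonormal vectors $u_1,\dots,u_{N+1}$, take
$$
a=0,\qquad b=\frac\tau\kappa\,u_{N+1},\qquad c=\tau u_1,\qquad D=\tau\sum_{i=1}^Nu_{i+1}u_i^\top .
$$
Then (11) holds. Let $x=1$.

For a black-box solver, use $2N+2$ neurons, $\tilde\phi=\mathrm{id}$, and a resisting oracle [17]. After the $j$-th query, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all queries so far. The answer then involves only $u_1,\dots,u_j$, so it is consistent with later choices. Finally, choose $u_{N+1}$ orthogonal to the earlier $u_i$, to all queries, and to $\hat z$. We have $z^\star=\sum_i\tau^iu_i$ and $u_{N+1}^\top\hat z=0$.

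For a layered solver, use $N+1$ neurons, the standard basis $u_i$, and $\tilde\varphi_i(v)=\delta_iv$ with $\delta_i=\pm1$. Then $z_i^\star=\tau^i\delta_1\cdots\delta_i$. By induction on the rounds, $\hat z$ is a polynomial of degree at most $N$ in $\delta$. Its last component is therefore orthogonal to $\delta_1\cdots\delta_{N+1}$ under uniformly random signs. For some $\delta$, the error in that component is at least $\tau^{N+1}$.

In both cases,
$$
\|B(\hat z-z^\star)\|=|b^\top(\hat z-z^\star)|\ge\frac\tau\kappa\,\tau^{N+1}=\frac\tau\kappa\,\|z^\star\|\Big(\sum_{j=0}^N\tau^{-2j}\Big)^{-1/2}.
$$
Take $\tau$ close to $\kappa$. ∎

Thus (9) is optimal in both classes, and preserving the certificate costs no worst-case accuracy.

Algorithm 1 obtains geometric convergence by adapting its weights to $\kappa$. Some adaptation is necessary. Say that a solver has *fixed coefficients* if its $N$ query points and its answer are linear combinations of earlier values of $F$, with scalar coefficients chosen in advance. This covers cold-started damping and momentum schemes. On an explicit layer, where $D=0$, such a solver returns $m_1z^\star$ for a constant $m_1$.

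**Theorem 7.** *If a solver with fixed coefficients keeps every certified loop stable, then $m_1\le\cos\frac\pi{N+2}$. Some such solver attains equality and preserves the rate $\rho$.*

*Proof.* On (10) with tanh, the linearized answer is $\sum_{j=1}^Nm_jD^{j-1}c\,x$ for constants $m_j$. Stability for all $\rho<1$ forces $f_0+\sum_jm_jf_j\le1$ for every admissible $f$.

For $d,\gamma\in(0,1)$, apply this to
$$
f(\lambda)=\frac\gamma2\big(g(e^{i\theta}\lambda)+g(e^{-i\theta}\lambda)\big),\qquad g(\lambda)=\frac{d-\lambda}{1-d\lambda}.
$$
Letting $\gamma\to1$ gives $1-d+(1-d^2)\sum_jm_jd^{j-1}\cos j\theta\ge0$. Divide by $1-d$ and let $d\to1$ to obtain
$$
1+2\sum_{j=1}^Nm_j\cos j\theta\ge0\quad\text{for all }\theta .
$$
Fejér's inequality [10] states that every such nonnegative polynomial has $m_1\le\cos\frac\pi{N+2}$.

For equality, put $\sigma_j=\sin\frac{(j+1)\pi}{N+2}$ and use
$$
z_0=0,\qquad z_{j+1}=\frac{\sigma_j}{\sigma_{j+1}}F(z_j)\quad(j<N),\qquad \hat z=\frac{\sum_{j=0}^N\sigma_j^2z_j}{\sum_{j=0}^N\sigma_j^2}.
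$$
Multiply (3) at $(\chi,z_j)$, with $\kappa=1$, by $\sigma_j^2$ and sum over $j$. The neuron terms telescope, because $\sigma_{j+1}\|z_{j+1}\|\le\sigma_j\|C\chi+Dz_j\|$. Convexity gives $\|A\chi+B\hat z\|\le\|\chi\|\le\rho\|\zeta\|$. Finally,
$$
m_1=\frac{\sum_{j=1}^N\sigma_j\sigma_{j-1}}{\sum_{j=0}^N\sigma_j^2}=\cos\frac\pi{N+2}. \qquad∎
$$

## VI. Conclusion

For slope-restricted activations, we found the exact range of rates over which the certificate of [1] survives $N$ fixed-point iterations. The limit is $1/G_N$ for a cold start. For a warm start and slope-restricted plant nonlinearities, it is $1/(2+L_N)$. Averaging the cold-started iterates restores the full guarantee, with optimal worst-case error among black-box and layered solvers.

Three questions remain open. The thresholds are valid for ReLU, but we proved them sharp only for tanh. Theorem 2 does not cover plant nonlinearities that are merely sector bounded. We also give no stability threshold for Anderson's or Broyden's method, although Theorem 6 limits their accuracy.
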